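# How Many Bits Must the Genie Supply? Uniform Achievability of the Cramér-Rao Bound for Noisy Compressive Sampling

Claude

*Autonomous unpublished manuscript*

Babadi, Kalouptsidis and Tarokh [1, 2] showed that, given enough Gaussian measurements, a sparse vector can be estimated asymptotically as well as if a genie had revealed its support. This note determines how much of the genie's help can be dropped when one $N\times M$ matrix must serve every $L$-sparse signal. We work with fixed ratios $N/L$ and $M/L>2$, and with deterministic genies that do not see the noise. The signals are real, and their nonzero entries have magnitude at least $\mu$, where $L\mu^2\to\infty$, with no upper bound.

For $N/L>2$ no help is needed. For $1<N/L<2$ the cost is, to first order, $M[H(L/M)-H((N-L)/M)]$ bits if the genie knows only the support, where $H$ is the binary entropy. It is $\log_2L$ bits if the genie knows the signal. These amounts suffice to attain the Cramér-Rao bound with a Gaussian matrix. With a smaller leading term, the worst-case mean squared error is infinite for every matrix.

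## 1 Introduction

We study the model
$$y=Ax+n, \tag{1}$$
in which $x\in\mathbb R^M$ is unknown, $A\in\mathbb R^{N\times M}$ is known, and $n\sim\mathcal N(0,\sigma^2I_N)$. The noise level $\sigma>0$ and the ratios
$$\alpha:=L/N,\qquad \beta:=M/L>2$$
stay fixed as $M\to\infty$. We write $x(j)$ for the $j$th entry of $x$ and $\mathcal I$ for its support, and we set
$$\Sigma:=\{x:\|x\|_0\le L\},\qquad \mathcal X_\mu:=\Big\{x:\|x\|_0=L,\ \min_{j\in\mathcal I}|x(j)|\ge\mu\Big\}.$$

For $|\mathcal J|=L$, let $\hat x^{(\mathcal J)}$ be the least squares estimate supported on $\mathcal J$. If a genie reveals $\mathcal I$, we can use $\hat x^{(\mathcal I)}$. Its mean squared error (MSE) is the genie-aided Cramér-Rao bound
$$e_G(x):=\sigma^2\operatorname{Tr}\big((A_{\mathcal I}^*A_{\mathcal I})^{-1}\big).$$
This message costs about $MH(1/\beta)$ bits.

In [1, 2] the message is removed altogether by means of the joint typicality decoder of [3]. The hypotheses are that $A$ is Gaussian, $L\mu^4/\log L\to\infty$, $\|x\|^2=o(L^\kappa)$, and $N/L>\max\{18\kappa\sigma^4+1,\ 9+4\log(\beta-1)\}$. Niazadeh, Babaie-Zadeh and Jutten [4] treat other matrices. Wu and Verdú [5] show that for i.i.d. sparse signals, any ratio $N/L>1$ permits an MSE proportional to $\sigma^2$.

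In [1, 2, 5] the signal is chosen independently of the matrix. A guarantee for all signals at once needs $N\ge2L$, even without noise [6]. Vaswani and Lu [7] observed that approximate knowledge of the support lowers this requirement. We know of no earlier result giving the least amount of side information needed when $N<2L$.

We find this amount, to first order, for a genie that knows $\mathcal I$ and for one that knows $x$. The second needs exponentially fewer bits than the first, although its message only names a few positions where $x$ vanishes. For $1/2<\alpha<2/3$ we also show that a finite worst-case MSE takes exactly $2L-N+1$ possible messages from the second genie.

Several of our tools come from elsewhere. Treating side information as a coloring of confusable pairs is due to Witsenhausen [8]. One converse uses Kleitman's theorem [9], and the other is modeled on the Borsuk-Ulam proofs of Kneser's conjecture (see [10]). Pruning a list with a short message was studied for codes by Guruswami [11], and lists in sparse approximation were studied in [12]. Lemma 4 is a noise-robust form of the list-decodability of generic codes [13]. Its minimal subset and its partition by a flag follow Chen and Zhang [14]. Our estimators use exhaustive search, and we do not address efficiency.

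Section 2 states the results, and Section 3 proves them.

## 2 Main Result

A *scheme with $m$ messages* consists of a map $g$ from signals to $\{1,\dots,m\}$, called the genie, and estimators $\hat x_1,\dots,\hat x_m$. All of them may depend on $A$, $L$, $\mu$ and $\sigma$. The MSE of the scheme is
$$e(x):=\mathbb E_n\|\hat x_{g(x)}(y)-x\|^2.$$
We call $g$ a *support genie* if $g(x)$ depends only on $\mathcal I$, and a *signal genie* in general. A sequence of schemes *uniformly achieves the bound* if
$$\sup_{x\in\mathcal X_\mu}|e(x)-e_G(x)|\to0.$$

The letters $c$ and $C$ denote positive constants that depend only on $\alpha$, $\beta$ and other fixed parameters such as $\epsilon$, and never on $\mu$ or $\sigma$. "Gaussian" means having i.i.d. $\mathcal N(0,1)$ entries. "With high probability" means with probability at least $1-Ce^{-N}$ over $A$, for large $M$.

**Theorem 1 (Main Theorem).** *Let $1/2<\alpha<1$ and $\beta>2$ be fixed, and put*
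$$R:=H\Big(\frac1\beta\Big)-H\Big(\frac{1-\alpha}{\alpha\beta}\Big).$$
*For every matrix $A$ and every $\mu>0$, we have $\sup_{x\in\mathcal X_\mu}e(x)=\infty$ for*

- *(a) every support genie with $\log_2m<MR-\log_2(M+1)$;*
- *(b) every signal genie with $m\le2L-N$.*

*If $A$ is Gaussian and $L\mu^2\to\infty$, then with high probability the bound is uniformly achieved with*

- *(c) a support genie with $\log_2m\le M(R+\epsilon)$, for any fixed $\epsilon>0$;*
- *(d) a signal genie with $m$ messages, for any sequence $m$ such that $m/L\to\infty$.*

The rate $R$ increases from $0$ to the full $H(1/\beta)$ as $\alpha$ goes from $1/2$ to $1$. By (b) and (d), a signal genie needs $\log_2L-O(1)$ bits, and $\log_2L$ plus any divergent term is enough.

The next theorem treats other conditions on the amplitudes. It also shows that (b) is exact when $\alpha<2/3$.

**Theorem 2.** *Let $1/2<\alpha<1$ and $\beta>2$ be fixed.*

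- *(a) For every $A$ and every $T>0$, any signal genie with $m\le2L-N$ has $\sup\{e(x):x\in\Sigma,\ \|x\|\le T\}\ge T^2/4$, however small $\sigma>0$ is.*

*If $A$ is Gaussian, then the following hold with high probability.*

- *(b) Some signal genie with $m\le CL$ has $\sup_{x\in\Sigma}e(x)\le C\sigma^2$.*
- *(c) If $\alpha<2/3$, some signal genie with $m=2L-N+1$ has $\sup_{x\in\Sigma}e(x)\le C_A\sigma^2$. Here $C_A$ is finite but may depend on $A$ and grow with $M$.*
- *(d) For fixed $\epsilon>0$ and any $\mu>0$, every support genie with $\log_2m\le M(R-\epsilon)$ has $e(x)\ge N\mu^2/4$ at some $x\in\mathcal X_\mu$ with $\|x\|^2\le C\mu^2L^3$.*

By (d), the rate $R$ remains necessary under the signal hypotheses of [2], for instance with constant $\mu$ and $\kappa>3$. For signal genies, the converse holds under a lower bound on the amplitudes or under an upper bound on the norm. We do not claim it when both are imposed.

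## 3 Proof of the Main Theorem

We first collect the facts needed about Gaussian matrices and define a list decoder. We then give one lemma that refines a rough estimate, one that supplies the genie's messages, and two for the converses. Throughout, $[M]:=\{1,\dots,M\}$ and
$$\operatorname{res}_y(z):=\|y-Az\|/\sqrt N,\qquad \nu:=\|n\|/\sqrt N.$$
We will use $\mathbb E\nu^4\le3\sigma^4$ and $\mathbb P(\nu>2\sigma)\le e^{-N/2}$.

**Lemma 3.** *Fix an integer $r\ge1$ and numbers $\theta<1$ and $a>0$. There is a constant $\rho>0$ with the following property. Let $\mathscr W$ be a nonrandom family of at most $e^{aN}$ subspaces of $\mathbb R^{M\times r}$, each of dimension at most $\theta rN$, and let $A$ be Gaussian. Then with high probability $\|A\|\le C\sqrt N$, and*
$$\|AV\|_F\ge\rho\sqrt N$$
*for every $V$ with orthonormal columns that lies within Frobenius distance $\rho$ of a member of $\mathscr W$.*

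*Proof.* The standard bound $\|A\|\le\sqrt M+\sqrt N+\sqrt{2N}$ fails with probability at most $e^{-N}$. Assume that it holds.

Let $\rho\le1/4$. In each subspace take a $\rho$-net of the ball of radius $\sqrt r$, with at most $(3\sqrt r/\rho)^{\theta rN}$ points. A matrix $V$ violating the conclusion is within $2\rho$ of a net point $V'$. This point has smallest singular value at least $1/2$ and satisfies $\|AV'\|_F\le C\rho\sqrt N$.

For a fixed $V'$ with smallest singular value at least $1/2$, the density of $AV'$ on $\mathbb R^{rN}$ is at most $1$. The volume of a ball therefore bounds the probability of the last inequality by $(C\rho)^{rN}$. The union bound gives $e^{aN}(C\rho^{1-\theta})^{rN}$, which is at most $e^{-N}$ for small $\rho$. ∎

Taking $r=1$ and the coordinate subspaces shows that, for each fixed $\theta<1$, with high probability
$$\|A\|\le C\sqrt N,\qquad \|Az\|\ge c\sqrt N\|z\|\quad\text{whenever }\|z\|_0\le\theta N. \tag{2}$$
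For each fixed $\theta'>1$ we also have, with high probability,
$$\|A_{\mathcal U}^*u\|\ge c\sqrt N\|u\|\quad\text{for all }u\in\mathbb R^N\text{ and }|\mathcal U|\ge\theta'N. \tag{3}$$
This follows from the same argument with a net of the unit sphere of $\mathbb R^N$, for which the union bound is $2^M(3/\rho)^N(C\rho)^{\theta'N}$.

From now on, let $\ell:=\lfloor1/(1-\alpha)\rfloor$.

**Lemma 4.** *There is a constant $K\ge1$ such that a Gaussian $A$ has the following property with high probability. For all $y\in\mathbb R^N$ and $z_0,\dots,z_\ell\in\Sigma$, there are $i\ne i'$ with*
$$\|z_i-z_{i'}\|\le K\max\{\operatorname{res}_y(z_i),\operatorname{res}_y(z_{i'})\}.$$

*Proof.* We will find a set $S\subseteq\{0,\dots,\ell\}$ with $|S|\ge2$ and
$$\max_{i,i'\in S}\|A(z_i-z_{i'})\|\ge c\sqrt N\max_{i,i'\in S}\|z_i-z_{i'}\|. \tag{4}$$
The lemma then follows by taking $i\in S$ with the largest residual and any other $i'\in S$.

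*Choice of $S$.* Put $\theta:=(\ell+1)\alpha/\ell$, which is less than $1$. Let $Z_j:=\{i:z_i(j)=0\}$, and for nonempty $S$ define
$$\omega(S):=\sum_{j=1}^M\big(|S|-\max\{1,|Z_j\cap S|\}\big).$$
Singletons have $\omega=0$, and the full index set has $\omega\le(\ell+1)L=\theta N\ell$. Let $S$ be minimal under inclusion subject to $|S|\ge2$ and $\omega(S)\le\theta N(|S|-1)$.

Consider any partition of $S$ into nonempty parts $B_0,\dots,B_r$ with $r\ge1$, and let $t_j$ be the number of parts that meet $Z_j$. By minimality, $\omega(B_k)\ge\theta N(|B_k|-1)$ for every $k$. Hence
$$\sum_{j=1}^M\big(r-\max\{t_j-1,0\}\big)=\omega(S)-\sum_{k=0}^r\omega(B_k)\le\theta rN. \tag{5}$$

*Choice of a scale.* If the points $z_i$, $i\in S$, coincide, then (4) is trivial. Otherwise rescale them to have diameter $1$. Let $\rho\le1/4$ be valid in Lemma 3 for this $\theta$, for $a=(\ell+1)\alpha\beta$, and for all $r\le\ell$. Define
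$$\gamma(\delta):=\Big(\frac{\delta}{4\ell}\Big)^\ell,\qquad \delta_0:=\frac12,\qquad \delta_{k+1}:=\frac{\rho\,\gamma(\delta_k)}{4\ell^2}.$$
There are fewer than $(\ell+1)2^{\ell+1}$ distances from one of the points to the affine hull of a nonempty subset of them. So one of the first $(\ell+1)2^{\ell+1}$ intervals $[\delta_{k+1},\delta_k)$ contains none of these distances. Call it $[\eta,\delta)$, and put $\gamma:=\gamma(\delta)$. Both $\eta$ and $\gamma$ are bounded below by positive constants.

*A flag and a partition.* Pick $i_0\in S$ and set $F_0:=\{z_{i_0}\}$. While some point $z_{i_k}$ is at distance at least $\delta$ from $F_{k-1}$, let $F_k$ be the affine hull of $F_{k-1}$ and $z_{i_k}$. This stops at some $F_r$ with $1\le r\le\ell$, and every point is then at distance less than $\eta$ from $F_r$.

Let $V=[v_1,\dots,v_r]$ be the Gram-Schmidt orthonormalization of the vectors $z_{i_k}-z_{i_0}$. Put $i$ in $B_k$ if $k$ is the least index with $\operatorname{dist}(z_i,F_k)<\eta$. Since $i_k\in B_k$, this is a partition into nonempty parts.

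For $i\in B_k$, define $b_i\in\mathbb R^r$ as follows. Its first $k$ entries are the numbers $\langle z_i-z_{i_0},v_t\rangle$, $t\le k$, rounded toward zero to multiples of $\eta$. Its other entries are zero. With $f_i:=z_i-z_{i_0}-Vb_i$, we have
$$\|b_i\|\le1,\qquad \|f_i\|\le2\ell\eta,\qquad |b_i(k)|\ge\delta-2\eta\ge\delta/2\quad(k\ge1).$$
The last bound holds because $\operatorname{dist}(z_i,F_{k-1})\ge\delta$.

*A subspace close to $V$.* If $t_j\le1$, put $W_j:=\mathbb R^r$. Otherwise select the smallest element of $Z_j$ in each part that meets $Z_j$, and let $i'$ be the element selected from the lowest such part. Let $D_j$ be the matrix with rows $b_i-b_{i'}$, where $i$ runs over the other selected elements, and put $W_j:=\ker D_j$.

The matrix $D_j$ contains a square triangular submatrix of size $t_j-1\le\ell$. Its diagonal entries have magnitude at least $\delta/2$, and its norm is at most $2\ell$. Comparing the determinant with the norm shows that its smallest singular value is at least $\gamma$. Thus $D_jD_j^*\succeq\gamma^2I$ and $\dim W_j=r-(t_j-1)$.

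Let $\mathcal W$ be the space of $M\times r$ matrices whose $j$th row lies in $W_j$ for every $j$. By (5), $\dim\mathcal W\le\theta rN$.

Let $u_j$ be the $j$th row of $V$. Since $z_i(j)=z_{i'}(j)=0$ for the selected elements, the entries of $D_ju_j$ are $f_{i'}(j)-f_i(j)$. Therefore
$$\operatorname{dist}_F(V,\mathcal W)^2\le\gamma^{-2}\sum_{j:\,t_j\ge2}\|D_ju_j\|^2\le2\ell\gamma^{-2}\sum_{i\in S}\|f_i\|^2\le16\ell^4\eta^2\gamma^{-2}=\rho^2.$$

*Conclusion.* The space $\mathcal W$ is determined by the sets $Z_j$ together with $S$, the partition and the vectors $b_i$. There are at most $2^{(\ell+1)M}$ choices for the sets $Z_j$, and a bounded number of choices for the rest. For large $M$, the space $\mathcal W$ thus belongs to a nonrandom family with at most $e^{(\ell+1)M}=e^{aN}$ members. Lemma 3 gives $\|AV\|_F\ge\rho\sqrt N$.

The matrix with columns $z_{i_k}-z_{i_0}$ equals $VU$, where $U$ is triangular with diagonal entries at least $\delta$ and columns of norm at most $1$. As above, the smallest singular value of $U$ is at least $\gamma$. Hence $\|AVU\|_F\ge\gamma\rho\sqrt N$, which gives (4). ∎

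**Definition 5 (List Decoder).** Given $y$, scan the estimates $\hat x^{(\mathcal J)}$, $|\mathcal J|=L$, in order of increasing residual, breaking ties by a fixed rule. Keep an estimate $z$ if its distance from every estimate kept earlier exceeds $K\operatorname{res}_y(z)$. Let $\mathcal L(y)$ be the set of kept estimates.

Lemma 4 gives $|\mathcal L(y)|\le\ell$. Moreover, there is a constant $K_1\ge1$ such that for every $y$ and every $x'\in\Sigma$, some $z\in\mathcal L(y)$ satisfies
$$\operatorname{res}_y(z)\le\operatorname{res}_y(x'),\qquad \|z-x'\|\le K_1\operatorname{res}_y(x'). \tag{6}$$
To see this, take $\mathcal J\supseteq\operatorname{supp}(x')$. The residual of $\hat x^{(\mathcal J)}$ is at most that of $x'$, so (2) gives $\|\hat x^{(\mathcal J)}-x'\|\le C\operatorname{res}_y(x')$. Either $\hat x^{(\mathcal J)}$ is kept, or it is within $K\operatorname{res}_y(x')$ of an estimate kept earlier.

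The next lemma turns a rough estimate into one that attains the bound.

**Lemma 6.** *Suppose that (2) holds for some fixed $\theta>\alpha$, and that $s:=N\mu^2/\sigma^2\to\infty$. Suppose that a scheme has output $z\in\Sigma$ and satisfies*
$$\sup_{x\in\mathcal X_\mu}\mathbb E_n\Big[\|z-x\|^2\,\mathbb I\big(\|z-x\|^2>\sigma^2\sqrt s\big)\Big]\to0. \tag{7}$$
*Then the same genie, with other estimators, uniformly achieves the bound.*

*Proof.* Let $k:=\lceil N/\sqrt s\rceil=o(N)$, and choose $\mathcal J_0\supseteq\operatorname{supp}(z)$ of size $L$. Among the sets $\mathcal J$ of size $L$ with $|\mathcal J\setminus\mathcal J_0|\le k$, let $\hat{\mathcal J}$ have the smallest least squares residual. The new output is $\hat x:=\hat x^{(\hat{\mathcal J})}$.

We have $\operatorname{res}_y(\hat x)\le\operatorname{res}_y(z)\le\nu+C\|z-x\|$ and $\|\hat x-z\|_0\le L+k$. Applying (2) to $\hat x-z$ and to $\hat x^{(\mathcal I)}-x$ gives
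$$\|\hat x-\hat x^{(\mathcal I)}\|\le C(\nu+\|z-x\|).$$
The event in (7) has probability tending to zero. By (7) and the Cauchy-Schwarz inequality, it contributes $o(1)$ to $\mathbb E\|\hat x-\hat x^{(\mathcal I)}\|^2$.

Outside that event, $|\mathcal I\setminus\mathcal J_0|\le\sigma^2\sqrt s/\mu^2\le k$. So $\mathcal I$ takes part in the minimization, and $\mathcal U:=\mathcal I\cup\hat{\mathcal J}$ satisfies $|\mathcal U\setminus\mathcal I|\le2k$. Write $\Pi_{\mathcal J}$ for the projection onto the range of $A_{\mathcal J}$. Pythagoras' theorem gives
$$\|(\Pi_{\mathcal U}-\Pi_{\hat{\mathcal J}})y\|\le\|(\Pi_{\mathcal U}-\Pi_{\mathcal I})y\|=\|(\Pi_{\mathcal U}-\Pi_{\mathcal I})n\|\le\xi,$$
where $\xi$ is the maximum of the third expression over all $\mathcal U\supseteq\mathcal I$ with $|\mathcal U\setminus\mathcal I|\le2k$. Hence $\|A(\hat x-\hat x^{(\mathcal I)})\|\le2\xi$, and (2) gives $\|\hat x-\hat x^{(\mathcal I)}\|^2\le C\xi^2/N$.

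Now $\xi^2/\sigma^2$ is the maximum of at most $(eM/2k)^{2k}$ chi-square variables, each with at most $2k$ degrees of freedom. Each of them satisfies $\mathbb Ee^{\chi^2/4}\le2^k$. By Jensen's inequality,
$$\mathbb E\xi^2\le4\sigma^2\ln\big(2^k(eM/2k)^{2k}\big)=o(N).$$

Thus $\mathbb E\|\hat x-\hat x^{(\mathcal I)}\|^2\to0$ uniformly in $x$. Since $\mathbb E\|\hat x^{(\mathcal I)}-x\|^2=e_G(x)\le C\sigma^2$, the lemma follows from Minkowski's inequality. ∎

The messages of the signal genie will be $\ell\times3$ arrays of indices, taken from the following pool.

**Lemma 7.** *Fix $p\in(0,1)$. There is a constant $d_0$ such that, for every integer $d\ge d_0$, there is a pool of $dM$ arrays $\tau\in[M]^{\ell\times3}$, repetitions allowed, with two properties.*

- *(i) For all $\mathcal D_1,\dots,\mathcal D_\ell\subseteq[M]$ of size at least $pM$, a fraction at least $p^{3\ell}/2$ of the arrays have their $i$th row inside $\mathcal D_i$ for every $i$.*
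- *(ii) For all $\lambda>0$ and all $\mathcal E\subseteq[M]$ with $|\mathcal E|\le\lambda M$, the fraction of arrays with two or more entries in $\mathcal E$ is at most $27\ell^2\lambda^{3/2}+4\lambda/d$.*

*Proof.* Draw all entries independently and uniformly. By the Chernoff bound, (i) fails with probability at most $2^{\ell M}\exp(-p^{3\ell}dM/8)$. This is less than $1/4$ when $d_0$ is large.

For (ii) we may assume $|\mathcal E|=\lambda M\ge1$. The number $X$ of arrays in question is binomial, with $\mathbb EX\le\frac92\ell^2\lambda^2dM$. For $u:=27\ell^2\lambda^{3/2}dM+4|\mathcal E|$,
$$\mathbb P(X\ge u)\le(e\,\mathbb EX/u)^u\le(\sqrt\lambda/2)^{4|\mathcal E|}.$$
There are at most $(e/\lambda)^{|\mathcal E|}$ sets of this size. So (ii) fails with probability at most $\sum_{i\ge1}(e/16)^i<1/4$. ∎

We now turn to the converses. Let $Q$ be the standard Gaussian tail function.

**Lemma 8.** *If $g(x)=g(x')$, then*
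$$\max\{e(x),e(x')\}\ge\tfrac12\|x-x'\|^2\,Q\big(\|A(x-x')\|/2\sigma\big).$$

*Proof.* The common estimate satisfies $\|\hat x-x\|^2+\|\hat x-x'\|^2\ge\frac12\|x-x'\|^2$. Integrate this against the minimum of the two densities of $y$, whose total mass is $2Q(\|A(x-x')\|/2\sigma)$. ∎

**Lemma 9.** *Let $A$ be any matrix, $T>0$ and $m\le2L-N$. If closed sets $\mathcal F_1,\dots,\mathcal F_m$ cover $\{x\in\Sigma:\|x\|\le T\}$, then one of them contains two points $u,u'$ with $Au=Au'$ and $\|u-u'\|=T$.*

*Proof.* We may assume that the sets are nonempty. Since $\beta>2$, we have $M\ge2L+1$. The null vectors of $A$ supported on the first $2L+1$ coordinates form a space of dimension at least $2L+1-N\ge m+1$. Its sphere of radius $T$ has dimension at least $m$.

For $v$ on this sphere, write $v=v^+-v^-$ for the decomposition into positive and negative parts. Let $\operatorname{med}(v)$ be the median of the first $2L+1$ entries. The map
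$$v\mapsto\Big(\operatorname{med}(v),\ \big(\operatorname{dist}(v^+,\mathcal F_k)-\operatorname{dist}(v^-,\mathcal F_k)\big)_{k=1}^{m-1}\Big)\in\mathbb R^m$$
is continuous and odd. By the Borsuk-Ulam theorem it vanishes at some $v$.

As the median is zero, $v$ has at most $L$ positive and at most $L$ negative entries. So $v^+$ and $v^-$ both lie in the covered set. If one of them is in some $\mathcal F_k$ with $k<m$, then so is the other. Otherwise both are in $\mathcal F_m$. Take $u=v^+$ and $u'=v^-$. ∎

Finally, we quote two classical results.

- *Kleitman's theorem* [9]. Let $t$ be an integer with $2t<M$. A family of subsets of $[M]$ whose pairwise symmetric differences have size at most $2t$ has at most $\sum_{i\le t}\binom Mi\le2^{MH(t/M)}$ members.
- *The type covering lemma* [15], binary case. For fixed $0<q<p<1/2$, the subsets of $[M]$ of size $pM$ can be covered by $2^{M(H(p)-H(q))+o(M)}$ Hamming balls of radius $qM$.

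**Proof of the Main Theorem.** Both converses use the following observation. A vector supported inside a set $\mathcal J$ of size $L$ is within $\mu\sqrt L$ of a vector in $\mathcal X_\mu$ with support exactly $\mathcal J$. It suffices to raise its small entries on $\mathcal J$ to magnitude $\mu$.

*Part (a).* Suppose that two supports with $|\mathcal I\cup\mathcal J|>N$ receive the same message. For every $T$ there is a null vector of norm $T$ supported inside $\mathcal I\cup\mathcal J$. Write it as $u-u'$, with $u$ supported inside $\mathcal I$ and $u'$ inside $\mathcal J$. The observation gives $x,x'\in\mathcal X_\mu$, with supports $\mathcal I$ and $\mathcal J$, such that
$$\|x-x'\|\ge T-2\mu\sqrt L,\qquad \|A(x-x')\|\le2\mu\sqrt L\,\|A\|.$$
Letting $T\to\infty$ in Lemma 8 shows that the worst-case MSE is infinite.

If the worst-case MSE is finite, supports with a common message therefore satisfy $|\mathcal I\triangle\mathcal J|\le2(N-L)$. Since $(N-L)/M=(1-\alpha)/(\alpha\beta)$, Kleitman's theorem gives
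$$m\ge\binom ML2^{-MH((N-L)/M)}\ge\frac{2^{MR}}{M+1}.$$

*Part (b).* Let $\mathcal F_k$ be the set of points at distance at most $\mu\sqrt L$ from $\{x\in\mathcal X_\mu:g(x)=k\}$. These closed sets cover $\Sigma$. For every $T$, take $u,u'$ from Lemma 9. There are $x,x'\in\mathcal X_\mu$ with a common message that lie within $2\mu\sqrt L$ of $u$ and $u'$, respectively. As $T\to\infty$, the distance $\|x-x'\|$ diverges while $\|A(x-x')\|$ stays bounded. Lemma 8 completes this part.

*Part (c).* Choose $\theta\in(\alpha,1)$ so close to $1$ that $q:=(\theta N-L)/M$ satisfies $H(1/\beta)-H(q)\le R+\epsilon/2$. Cover the supports by Hamming balls of radius $qM$ as in the type covering lemma. The genie names a ball containing $\mathcal I$, which takes at most $M(R+\epsilon)$ bits for large $M$.

Let $z$ be the least squares estimate with the smallest residual among the supports of size $L$ in this ball. Then $\operatorname{res}_y(z)\le\nu$. Any two supports in the ball have a union of size at most $L+qM=\theta N$, so (2) gives $\|z-x\|\le C\nu$. This implies (7), and Lemma 6 applies.

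*Part (d).* We construct the scheme for every $x\in\Sigma$, letting $\mathcal I$ be a set of size $L$ that contains the support. We use (2) with $\theta:=(1+\alpha)/2$. Fix $p>0$ such that $\lfloor\theta N\rfloor-L\ge pM$ for large $M$, and take a pool of $dM$ arrays from Lemma 7.

The genie runs the list decoder on the noiseless observation $Ax$. Write $\mathcal L(Ax)=\{w_1,\dots,w_\ell\}$, with repetitions if needed. Let $\mathcal D_i$ be the positions of the $\lfloor\theta N\rfloor-L$ largest entries of $|w_i|$ outside $\mathcal I$, and let $h_i$ be the smallest of these entries. Call an array of the pool *admissible* if its $i$th row lies in $\mathcal D_i$ for every $i$. Then $x$ vanishes at every index of an admissible array. By Lemma 7(i), a constant fraction of the pool is admissible.

For $z\in\Sigma$ put $\Delta(z):=\|A(z-x)\|/\sqrt N$. By (6), applied to the observation $Ax$, there is an index $i=i(z)$ with
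$$\|z-w_i\|\le K_1\Delta(z). \tag{8}$$
The part of $z-x$ outside $\mathcal I\cup\mathcal D_i$ thus has norm at most $\sqrt Mh_i+K_1\Delta(z)$. The remaining part has at most $\theta N$ nonzero entries. The two bounds in (2) give
$$\|z-x\|\le C\big(\Delta(z)+\sqrt M\,h_{i(z)}\big). \tag{9}$$

On receiving an array $\tau$, the estimator computes the scores
$$\psi_\tau(z):=\max_{i\le\ell}\ \operatorname{med}\big(|z(\tau_{i1})|,|z(\tau_{i2})|,|z(\tau_{i3})|\big),$$
$$\Psi_\tau(z):=\psi_\tau(z)+\operatorname{res}_y(z)\,\mathbb I\big(\operatorname{res}_y(z)>2K_1\sigma\big).$$
It outputs a minimizer $z_\tau$ of $\Psi_\tau$ over $\mathcal L(y)$. The list $\mathcal L(y)$ does not depend on $\tau$.

We bound the error when $\tau$ is uniform among the admissible arrays and independent of $n$. By (6), some $z^*\in\mathcal L(y)$ has $\operatorname{res}_y(z^*)\le\nu$ and $\|z^*-x\|\le K_1\nu$. In particular, $\psi_\tau(z^*)\le K_1\nu$.

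Suppose first that $\nu>2\sigma$. Then $\Psi_\tau(z_\tau)\le(K_1+1)\nu$, so both $\psi_\tau(z_\tau)$ and $\Delta(z_\tau)$ are at most $C\nu$. For $i=i(z_\tau)$, applying (8) on the $i$th row of $\tau$ gives
$$h_i\le\psi_\tau(z_\tau)+K_1\Delta(z_\tau)\le C\nu.$$
By (9), $\|z_\tau-x\|^2\le CM\nu^2$. This case contributes at most $C\sigma^2Me^{-N/4}$ to the MSE.

Now fix $n$ with $\nu\le2\sigma$. Then $\Psi_\tau(z^*)=\psi_\tau(z^*)\le2K_1\sigma$. A member $z$ of the list can therefore be selected only if $\operatorname{res}_y(z)\le2K_1\sigma$ and $\psi_\tau(z)\le\psi_\tau(z^*)$.

Fix a member $z$ with $\operatorname{res}_y(z)\le2K_1\sigma$, so that $\Delta(z)\le C\sigma$. Put $i:=i(z)$ and $\Lambda:=\|z-x\|^2/\sigma^2$. If $\Lambda$ exceeds a suitable constant $\Lambda_0$, then (9) gives $Mh_i^2\ge c\Lambda\sigma^2$. In that case define
$$\mathcal E:=\big\{j:\ |z(j)-w_i(j)|\ge h_i/2\ \text{ or }\ |z^*(j)-x(j)|\ge h_i/2\big\}.$$
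This set does not depend on $\tau$. Both $z-w_i$ and $z^*-x$ have norm at most $C\sigma$, so
$$|\mathcal E|\le C\sigma^2/h_i^2\le CM/\Lambda.$$

If an admissible $\tau$ has at most one entry in $\mathcal E$, then each of its rows has two entries outside $\mathcal E$. It follows that $\psi_\tau(z^*)<h_i/2<\psi_\tau(z)$, and $z$ is not selected. The two parts of Lemma 7 now give
$$\|z-x\|^2\,\mathbb P_\tau(z_\tau=z)\le C\Lambda\sigma^2\Big(\Lambda^{-3/2}+\frac1{d\Lambda}\Big)=C\sigma^2\Big(\Lambda^{-1/2}+\frac1d\Big).$$

Sum over the at most $\ell$ members of the list, and average over $n$. For every threshold $\Lambda_1\ge\Lambda_0$ we obtain
$$\mathbb E_\tau\mathbb E_n\Big[\|z_\tau-x\|^2\,\mathbb I\big(\|z_\tau-x\|^2>\Lambda_1\sigma^2\big)\Big]\le C\sigma^2\Big(\Lambda_1^{-1/2}+\frac1d+Me^{-N/4}\Big). \tag{10}$$

The genie sends an admissible array that minimizes the inner expectation. This choice is a deterministic function of $x$ and $A$, and it satisfies the bound in (10). Taking $\Lambda_1=\sqrt s$ and $d=\lfloor m/M\rfloor\to\infty$ gives (7). Lemma 6 completes the proof. ∎

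**Remark.** Lemmas 3 and 6 do not use $\alpha>1/2$. If $\alpha<1/2$, the proof of (c) works with $\theta=2\alpha$ and a single message. Thus, for real signals, the conclusion of [2] holds uniformly over $\mathcal X_\mu$ whenever $N/L>2$ and $L\mu^2\to\infty$, with no growth condition. By (b), the constant $2$ cannot be lowered.

**Remark.** By Lemma 4, each $y$ has at most $\ell$ preimages in $\Sigma$. Without noise, a signal genie therefore needs only $\ell$ messages. Theorem 2(a) shows that any positive noise level raises this number to at least $2L-N+1$.

**Proof of Theorem 2.** *Part (a).* Apply Lemma 9 to the closures of the sets $\{x\in\Sigma:\|x\|\le T,\ g(x)=k\}$. Then let $x\to u$ and $x'\to u'$ within the relevant set in Lemma 8.

*Part (b).* Take $d=\lceil d_0\rceil$ and $\Lambda_1=\Lambda_0$ in (10), which was proved for all $x\in\Sigma$.

*Part (c).* Here $\ell=2$. Choose $\phi_1,\dots,\phi_{2L-N}\in\mathbb R^M$ such that no nonzero $2L$-sparse null vector of $A$ is orthogonal to all of them. Independent Gaussian vectors have this property almost surely. Put $\phi_0:=-\sum_{k\ge1}\phi_k$, and rescale all these vectors by a common factor so that their norms are at most $1$.

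Every $2L$-sparse unit null vector $u$ has $\max_k\langle\phi_k,u\rangle>0$. By compactness, there is $\eta_0\in(0,1)$ such that every $2L$-sparse unit vector $u$ with $\|Au\|\le\eta_0\sqrt N$ has $\max_k\langle\phi_k,u\rangle\ge\eta_0$.

Put $\eta:=\eta_0/(4K)$. Call $x,x'\in\Sigma$ *rivals* if $\|A(x'-x)\|<\eta\sqrt N\|x'-x\|$. Suppose that $x'$ and $x''$ are both rivals of $x$, and apply Lemma 4 to these three points with $y=Ax$. Since $K\eta<1$, the close pair must be $x',x''$. Hence
$$\|x'-x''\|\le K\eta\max\{\|x'-x\|,\|x''-x\|\}.$$
The unit vectors in the directions $x'-x$ and $x''-x$ thus differ by at most $2K\eta=\eta_0/2$.

If $x$ has a rival, the genie picks one, with unit direction $u$, and sends an index $k$ with $\langle\phi_k,u\rangle\ge\eta_0$. Every rival $x'$ of $x$ then satisfies $\langle\phi_k,x'-x\rangle>0$. If $x$ has no rival, the genie sends $0$. Two rivals cannot share a message, because this inequality would then hold in both directions.

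The estimator outputs a signal that has the received message and whose residual is within $\sigma$ of the infimum over such signals. Choosing from a countable dense subset makes this rule measurable. The output is not a rival of $x$, so its error is at most $(2\nu+\sigma)/\eta$.

*Part (d).* Choose $\theta'>1$ so close to $1$ that, for large $M$, the integer $t:=\lceil\theta'N\rceil-L$ satisfies $2t<M$ and $H(t/M)\le H((N-L)/M)+\epsilon/2$. Some message is then shared by more than $2^{MH(t/M)}$ supports. By Kleitman's theorem, two of these, $\mathcal I$ and $\mathcal J$, have a union $\mathcal U$ of size at least $\theta'N+1$.

Let $P$ be the projection onto the null vectors supported inside $\mathcal U$. Fix $j\in\mathcal U$, and let $e_j$ be the $j$th coordinate vector. By (3) and the bound on $\|A\|$, there is a vector $w$ supported inside $\mathcal U\setminus\{j\}$ with $A(e_j+w)=0$ and $\|w\|\le C$. Hence $\|Pe_j\|\ge1/\|e_j+w\|\ge c$.

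Let $v$ be the image under $P$ of a standard Gaussian vector. The probability that $|v(j)|<c/(2M)$ for some $j\in\mathcal U$ is less than $1/2$. The probability that $\|v\|^2>2M$ is at most $1/2$. Take an outcome that avoids both events and rescale it. This gives a null vector $v$ with support $\mathcal U$, with $|v(j)|\ge\mu$ on $\mathcal U$, and with $\|v\|^2\le C\mu^2L^3$.

Let $x$ equal $v$ on $\mathcal I\setminus\mathcal J$, equal $2v$ on $\mathcal I\cap\mathcal J$, and vanish elsewhere. Put $x':=x-v$. These vectors lie in $\mathcal X_\mu$, have supports $\mathcal I$ and $\mathcal J$, and have squared norms at most $C\mu^2L^3$. They satisfy $Ax=Ax'$ and $\|x-x'\|^2\ge N\mu^2$. Lemma 8 gives the claim. ∎
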